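\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bn}{\mathbf n}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ii}{\mathrm i}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\const}{\mathrm{const}}

\title{Width Detection and the Fisher Metric at the Free Log-Normal Law}
\author{Claude}
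\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what one sample of the $m\times m$ feature covariance of a deep linear Gaussian network reveals about the widths of its layers. The free log-normal limit retains a single number, the spectral time $\tau=m\sum_\ell 1/n_\ell$. For $\tau$ of order one and widths polynomially larger than $m$, we compute the asymptotic total variation distance between any two width profiles. It is an error function of an explicit Hilbert norm of the difference of their logarithmic $S$-transforms. When the distance stays below one, the log-likelihood ratio is asymptotically the trace of a polynomial in the logarithm of the covariance. The polynomial comes from the non-physical branch of the free log-normal fixed point equation. For widths of order $n$, the power sums $\sum_\ell n_\ell^{-k}$, $k\ge2$, thus become visible one at a time, at the sharp thresholds $m\asymp n^{1-1/k}$. The proof expands the logarithm of the density around the heat kernel to arbitrary order, uniformly in the dimension.
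\end{abstract}

\section{Introduction}

Products of Gaussian matrices are the simplest model in which depth, width and sample size interact. Given $m$ linearly independent inputs $h_0\in\R^{n_0\times m}$, consider the linear network and its feature covariances
\begin{equation}
 h_{\ell+1}=\frac1{\sqrt{n_\ell}}W_\ell h_\ell,\qquad \Phi_\ell=\frac1{n_\ell}h_\ell^\top h_\ell,
\end{equation}
where the matrices $W_\ell\in\R^{n_{\ell+1}\times n_\ell}$ have independent $\mathcal N(0,1)$ entries. Suppose that $m$ is fixed, the widths diverge, and $\sum_{\ell=1}^d1/n_\ell\to t$. Then $\Phi_d$ converges in law to the solution at time $t$ of
\begin{equation}\label{eq:sde}
 d\Phi_t=\Phi_t^{1/2}\,dS_t\,\Phi_t^{1/2},
\end{equation}
where $S$ is a symmetric Brownian matrix with $\Var\Tr(HS_t)=2t\Tr H^2$ for symmetric $H$ \cite{LNR,source}. Li, de Dios Pont, Nica and Roy \cite{source} show that, for $\Phi_0=I$, the spectrum of $\Phi_{\tau/m}$ converges as $m\to\infty$ to the free log-normal law. The $T$-transform of this law is an inverse branch of
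\[
 K_\tau(w)=e^{\tau w}(1+1/w).
\]

These limits compress the whole list of widths into one number \cite[Remark 2.2]{source}. The matrix $\Phi_d$, however, has $m$ very rigid eigenvalues, and they could carry more information. We therefore ask: \emph{which width profiles with the same free log-normal limit can be told apart from one sample of $\Phi_d$, and by which statistic?} By affine invariance \cite[Lemma 2.3]{source} the answer is the same for all known inputs, so we take $\Phi_0=I$.

\subsection{Main Results}

An \emph{architecture} $\bn=(t_0;n_1,\dots,n_d)$ consists of $d\ge0$ layers followed by the diffusion \eqref{eq:sde} run for time $t_0\ge0$. Finite networks and the diffusion itself are both special cases. Let $\mu_\bn$ be the law of the final covariance, and put
\begin{equation}
 \Lambda_\bn(w)=mt_0w+\sum_{\ell=1}^d\log\Big(1+\frac{mw}{n_\ell}\Big),\qquad \tau_\bn=\Lambda_\bn'(0).
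\end{equation}
Thus $e^{-\Lambda_\bn}$ is the $S$-transform of the corresponding free multiplicative convolution. We fix $\epsilon\in(0,\frac12]$ and $0<\tau_-\le\tau_+<\infty$, and assume throughout that
\begin{equation}\label{eq:standing}
 m^{1+\epsilon}\le n_\ell\le m^{1/\epsilon}\quad(1\le \ell\le d),\qquad \tau_-\le\tau_\bn\le\tau_+ .
\end{equation}
Writing $\psi[v_1,\dots,v_j]$ for the divided difference of $\psi$ at $j$ points, define the quadratic form
\begin{equation}\label{eq:fisher}
 \cI_\tau(\psi)=\sum_{j\ge1}\frac1{2j\,\tau^j}\int_{[-1,0]^j}\psi[v_1,\dots,v_j]^2\,dv .
\end{equation}

\begin{theorem}[Distance Between Architectures]\label{thm:tv}
For two architectures $\bn,\bn'$, set $\tau=\tau_\bn$, $\psi=\Lambda_{\bn'}-\Lambda_\bn$ and $\sigma=m\,\cI_\tau(\psi)^{1/2}$. As $m\to\infty$, uniformly over all pairs satisfying \eqref{eq:standing},
\[
 \TV(\mu_\bn,\mu_{\bn'})=\erf\Big(\frac{\sigma}{2\sqrt2}\Big)+o(1).
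\]
\end{theorem}

To describe the optimal test, let $\omega_\tau(x)=x/\tau-1/x+\cdots$ be the solution near $x=\infty$ of
\begin{equation}\label{eq:omega}
 x=\tau\omega+\log(1+1/\omega).
\end{equation}
It satisfies $K_\tau(\omega_\tau(x))=e^x$. This branch lives near $w=\infty$, whereas the physical branch in \cite{source} lives near $w=0$. For a polynomial $\psi$ with primitive $\Psi(w)=\int_0^w\psi$, let $P_\psi(x)$ be the polynomial part of the Laurent series of $\Psi(\omega_\tau(x))$ at infinity.

\begin{theorem}[Likelihood Ratio]\label{thm:llr}
There is an integer $J=J(\epsilon)$ with the following property. In the setting of Theorem \ref{thm:tv}, let $\psi_J$ be the Taylor polynomial of degree $J$ of $\psi$ at $0$, and suppose that $\sigma\to\sigma_*<\infty$. Then there are constants $C_m$ such that, under $\mu_\bn$,
\[
 \log\frac{d\mu_{\bn'}}{d\mu_\bn}(\Phi)=\frac m2\Tr P_{\psi_J}(\log\Phi)-C_m+o_{\mathbb P}(1)\ \xrightarrow{\ d\ }\ \mathcal N(-\sigma_*^2/2,\sigma_*^2).
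\]
\end{theorem}

In this sense $m^2\cI_\tau$ is the Fisher metric on architectures. Finitely many moments of $\log\Phi$ carry all the information, and eigenvalue gaps or extreme eigenvalues add nothing to them. For $\psi=w,w^2,w^3$, the polynomial $P_\psi$ equals, up to a factor and an additive constant,
\[
 x^2,\qquad x^3-3\tau x,\qquad x^4-4\tau x^2+2\tau^2x .
\]

\begin{corollary}[Hierarchy of Thresholds]\label{cor:hierarchy}
Assume \eqref{eq:standing} and let $m\to\infty$.
\begin{enumerate}
\item[(a)] $\TV(\mu_\bn,\mu_{\bn'})\to0$ if and only if $m(\tau_\bn-\tau_{\bn'})\to0$ and
\[
 m^{k+1}\Big(\sum_\ell n_\ell^{-k}-\sum_\ell (n'_\ell)^{-k}\Big)\to0\qquad\text{for every }k\ge2.
\]
\item[(b)] Fix two finite lists of positive integers $(\alpha_i)$ and $(\alpha_i')$. Suppose that the first positive integer $k$ with $\Delta:=\sum_i\alpha_i^{-k}-\sum_i(\alpha_i')^{-k}\ne0$ satisfies $k\ge2$. For two networks that repeat the blocks of widths $(\alpha_in)$ and $(\alpha_i'n)$ equally many times,
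\[
 \sigma\sim\frac{\tau\,|\Delta|\,\cI_\tau(w^k)^{1/2}}{k\sum_i\alpha_i^{-1}}\cdot\frac{m^k}{n^{k-1}} .
\]
The distance tends to $0$ if $m\ll n^{1-1/k}$ and to $1$ if $m\gg n^{1-1/k}$. Every $k\ge2$ occurs.
\item[(c)] For a network of constant width $n$ and the diffusion at the same spectral time $\tau=dm/n$,
\[
 \sigma^2\sim\frac{m^4}{n^2}\Big(\frac1{24\tau}+\frac7{96}+\frac\tau{40}\Big).
\]
\end{enumerate}
\end{corollary}

For example, the blocks $(35n,42n,210n)$ and $(30n,70n,105n)$ have $k=3$. When $n^{1/2}\ll m\ll n^{2/3}$, both networks are asymptotically singular to the diffusion, yet no test separates them from each other.

Section \ref{sec:operators} introduces the invariant operators that generate a layer. Section \ref{sec:expansion} uses them to approximate $\mu_\bn$ in total variation. The main results are proved in Section \ref{sec:lan}, and Section \ref{sec:discussion} discusses their scope. Two technical lemmas are proved in the appendices.

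\subsection{Related Work}

Proportional depth-width limits for a fixed number of inputs or outputs were obtained in \cite{HN,LNR,BLR}. From \cite[Theorem 1.2 and Corollary 1.3]{source} and Auer's description of the free log-normal law \cite[Theorem 1.1]{Auer}, we use the following fact. The empirical spectral law of $\log\Phi_{\tau/m}$ converges in probability, locally uniformly in $\tau$, to the free additive convolution of the semicircle law of variance $\tau$ with the uniform law on $[-\tau,0]$. Gaussian fluctuations for products of unitarily invariant complex matrices were established by Gorin and Sun \cite{GS}. Such a theorem evaluates particular tests, whereas an upper bound in total variation must control all tests.

A single Wishart matrix is close to the GOE exactly when $m^3\ll n$ \cite{BDER,JL}, with an error function profile in the critical window \cite{RR}. The closest precedent for our hierarchy is the work of Ch\'etelat and Wells \cite{CW}, who approximate one Wishart matrix through an infinite sequence of intermediate regimes. Li and Woodruff \cite{LW} compare a Gaussian product with a single Gaussian matrix. Here we compare two arbitrary products of diverging depth, and the explicit Wishart density is no longer available. To our knowledge, the metric \eqref{eq:fisher}, its optimal tests and the resulting hierarchy are new. For log-likelihood ratios given by linear spectral statistics in spiked models, see \cite{JO}.

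Several tools are adapted from earlier work. Our derivative bounds are a finite dimensional version of the tracial smoothness classes of Jekel, Li and Shlyakhtenko \cite{JLS}. The bridge representation of the heat kernel is in the spirit of Elworthy and Truman \cite{ET}. The contour integrals in Lemma \ref{lem:symbol} are analogues of Matytsin's conserved quantities \cite{Mat} and of the moment formula of Bufetov and Gorin \cite{BG}.

\section{Invariant Operators and the Heat Kernel}\label{sec:operators}

Constants $C$ do not depend on $m$ or on the architectures, and $m$ is large unless stated otherwise. We write $\tr=m^{-1}\Tr$ and $X=\log\Phi$, with eigenvalues $x_i$. Densities, adjoints and $L^1$ norms refer to the affine-invariant measure on $\SPD(m)$,
\[
 \cJ(X)\,dX,\qquad \log\cJ(X)=\frac12\sum_{i,j}\kappa(x_i-x_j),\qquad \kappa(x)=\log\frac{\sinh(x/2)}{x/2}.
\]
Let $p_r$ be the density of the diffusion at spectral time $r$, that is, at $t=r/m$. Let $\mu_n$ be the Wishart law with mean $I$ and a real number $n>m-1$ of degrees of freedom. We identify laws with their densities.

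For orthogonally invariant laws, $\mu*\nu$ denotes the law of $\Phi^{1/2}\Phi'\Phi^{1/2}$ with $\Phi\sim\mu$ and $\Phi'\sim\nu$ independent. Then
\[
 \mu_\bn=\mu_{n_1}*\dots*\mu_{n_d}*p_{mt_0}.
\]

\subsection{Generators of a Layer}

Let $\Delta_i(\Phi)$ be the leading principal minors, with $\Delta_0=1$. For $s\in\mathbb C^m$, put
\[
 e_s=\prod_i(\Delta_i/\Delta_{i-1})^{s_i},\qquad w_i=\frac{2s_i-i}m .
\]
We use the following classical facts \cite[Chapters II and IV]{Hel}. The convolution $*$ is commutative. Affine-invariant differential operators commute with each other and can be moved from one factor of a convolution to the other. Such an operator $D$ has $e_s$ as an eigenfunction, and taking eigenvalues is an algebra isomorphism onto the symmetric polynomials in $w_1,\dots,w_m$. The eigenvalue of $D^*$ is obtained by the substitution $w_i\mapsto-1-\frac1m-w_i$.

Let $\partial$ be the matrix with entries $\frac12(1+\delta_{ij})\,\partial/\partial\Phi_{ij}$, and put
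\[
 \cE=\frac2m\,\Phi\,\partial,\qquad M_k=\tr\cE^k .
\]
Here $\cE$ acts on matrix-valued functions by matrix multiplication, and a scalar $A$ is identified with $AI$. The operators $M_k$ are invariant. Their eigenvalues are given by the Perelomov--Popov formula \cite{PP} for $\mathfrak{gl}_m$ at highest weight $2s$:
\begin{equation}\label{eq:PP}
 1-\sum_{k\ge0}M_k\zeta^{-k-1}=\prod_{i=1}^m\Big(1-\frac1{m(\zeta-1-w_i)}\Big).
\end{equation}
Take logarithms and solve the resulting triangular system. This shows that the operator with eigenvalue $\frac1m\sum_i(1+w_i)^k$ is a fixed polynomial in $1/m$ and the $M_j$, in which each monomial has differential order at most $k$. At $1/m=0$, this polynomial is the coefficient of $\zeta^{-k-1}$ in
\begin{equation}\label{eq:PPlog}
 -\log\Big(1-\sum_{j\ge0}M_j\zeta^{-j-1}\Big).
\end{equation}

For $k\ge1$, let $D_k$ be the invariant operator with eigenvalue
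\begin{equation}\label{eq:Dk}
 \widehat D_k(s)=\frac{(2/m)^k}{k+1}\sum_i\Big[\mathsf B_{k+1}\Big(s_i+\frac{1-i}2\Big)-\mathsf B_{k+1}\Big(\frac{1-i}2\Big)\Big],
\end{equation}
where $\mathsf B_k$ are the Bernoulli polynomials. Then $D_k1=0$. Moreover $m\widehat D_1=\sum_i(s_i^2-is_i)$ is the eigenvalue of the generator $\Tr(\Phi\partial)^2-\frac{m+1}2\Tr(\Phi\partial)$ of \eqref{eq:sde}, so $\partial_rp_r=D_1^*p_r$. Up to a constant and lower normalized power sums with coefficients $O(1/m)$,
\begin{equation}\label{eq:Dlead}
 m^{-2}\widehat D_k=\frac1{2m}\sum_i\frac{w_i^{k+1}}{k+1}.
\end{equation}
In particular, $m^{-2}D_k^*$ is a fixed polynomial in $1/m$ and the $M_j$, with monomials of order at most $k+1$.

The reason for the definition \eqref{eq:Dk} is Bartlett's formula,
\begin{equation}\label{eq:bartlett}
 \mu_n(e_s)=\prod_i\frac{\Gamma(\frac{n+1-i}2+s_i)}{(n/2)^{s_i}\,\Gamma(\frac{n+1-i}2)} .
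\end{equation}
Fix $m$ and $J$, let $c=m/n\to0$, and suppose $|s|=O(c^{-1/2})$. Stirling's series then gives
\begin{equation}\label{eq:stirling}
 \log\mu_n(e_s)=\sum_{k=1}^J\frac{(-1)^{k+1}c^k}k\,\widehat D_k(s)+O(c^{J/2}).
\end{equation}

\subsection{Dimension-Free Smoothness}

At spectral time $r\le\tau_+$ we use the variables
\[
 a=\sqrt r,\qquad Y=X/a .
\]
Let $\|H\|_p=(\tr|H|^p)^{1/p}$, and let $\|H\|=\|H\|_\infty$ be the operator norm. Consider a sequence, indexed by $m$, of smooth matrix-valued maps $M(a,Y)$ on $[0,\sqrt{\tau_+}]\times\Sym(m)$. We call it \emph{regular} if for all $j,k\ge0$ there is $C$ such that
\begin{equation}\label{eq:regular}
 \big\|\partial_a^j\nabla_Y^kM[H_1,\dots,H_k]\big\|_p\le Ce^{C\|Y\|}\prod_{i=1}^k\|H_i\|_{p_i}
 \quad\text{whenever}\quad\frac1p=\sum_i\frac1{p_i}\le1 .
\end{equation}
This includes scalars, and $\Reg$ stands for an unspecified regular map. We call a regular map \emph{bounded} if the factor $e^{C\|Y\|}$ can be dropped when $j=0$. View a bounded, orthogonally invariant regular scalar as a function of the eigenvalues $y\in\R^m$ of $Y$. Taking $p_1=1$, and then $p_1=p_2=2$, shows that its partial derivatives and the operator norm of its Hessian are $O(1/m)$.

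\begin{lemma}[Closure Properties]\label{lem:closure}
Let $\rho_Y$ be the empirical spectral law of $Y$.
\begin{enumerate}
\item[(a)] Sums, products and normalized traces of regular maps are regular. If $F(a,y_0,\dots,y_q)$ is smooth and each of its derivatives grows at most exponentially, then the matrix function $\int F(a,Y,y_1,\dots,y_q)\,d\rho_Y^{\otimes q}$ is regular.
\item[(b)] If $A$ is a regular scalar and $\phi\in C_c^\infty(\R)$ is real, then $A(a,\phi(Y))$ is regular and bounded.
\item[(c)] If $M$ is regular and $A$ is a regular scalar, then $a\cE M$ and $m^2a\cE A$ are regular.
\end{enumerate}
\end{lemma}

\begin{lemma}[Form of the Heat Kernel]\label{lem:heat}
There is a bounded, orthogonally invariant regular scalar $A_0$ such that
\[
 \log p_r=C_{m,r}-\frac m4\Tr Y^2-\frac{m+1}4\Tr X-\frac12\log\cJ(X)+mA_0(a,Y).
\]
\end{lemma}

The proofs are in Appendices \ref{app:closure} and \ref{app:heat}. The point of Lemma \ref{lem:heat} is that the explicit terms have order $m^2$, while the remaining term has order $m$.

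\section{An Exponential Expansion for the Covariance Law}\label{sec:expansion}

Equation \eqref{eq:stirling} suggests that $\mu_\bn\approx\exp(\sum_k\theta_kD_k^*)\,p_\tau$, where $\Lambda_\bn(w)=\tau w+\sum_k\theta_kw^k$. A truncation of this exponential cannot work in general, because $\mu_\bn$ and $p_\tau$ may be asymptotically singular. We truncate its logarithm instead.

Fix an integer $J>3(3+1/\epsilon)/\epsilon$ and put $\eta=m^{2-\epsilon J/3}$. By \eqref{eq:standing}, $(d+1)\eta\to0$. For $\theta\in\R^J$ set $\vartheta_k=\theta_k/a^{k+1}$. We call $(r,\theta)$ \emph{admissible} if $0<r\le\tau_+$ and $|\vartheta|\le m^{-\epsilon/3}$. Define
\[
 \mathcal H_k(U)=a^{k+1}m^{-2}\,e^{-U}D_k^*e^U .
\]
The operator $a^{k+1}m^{-2}D_k^*$ is a polynomial in $a$, $1/m$ and the operators $\tr(a\cE)^j$, and
\begin{equation}\label{eq:conj}
 e^{-U}\cE(e^UM)=\cE M+(\cE U)M .
\end{equation}
So Lemma \ref{lem:closure} has the following consequence. If $m^{-2}U$ is a polynomial in $\vartheta$ with regular coefficients, up to a term independent of $Y$, then $\mathcal H_k(U)$ is a polynomial in $\vartheta$ with regular coefficients.

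Since the $D_k^*$ commute, the formal power series $U=\log(e^{\theta\cdot D^*}p_r)$ in $\theta$ satisfies
\begin{equation}\label{eq:formal}
 \partial_{\theta_k}U=m^2a^{-k-1}\mathcal H_k(U),\qquad \partial_rU=m^2r^{-1}\mathcal H_1(U),
\end{equation}
where $\partial_r$ is taken at fixed $\Phi$ and $\theta$. By Lemma \ref{lem:heat}, the first equation, and induction on the degree, each coefficient of $m^{-2}(U-\log p_r)$ as a series in $\vartheta$ is regular. Let $V^0_{r,\theta}(Y)$ be the part of $U-\log p_r$ of degree at most $J$.

Choose $B\ge10$ large in terms of $\tau_+$, and $\phi\in C_c^\infty(\R)$ with $\phi(y)=y$ on $[-B,B]$. Our approximation is the positive density
\begin{equation}
 Q_{r,\theta}=p_r\,e^{V_{r,\theta}},\qquad V_{r,\theta}(Y)=V^0_{r,\theta}(\phi(Y)).
\end{equation}
We write $\bar Q_{r,\theta}$ for its normalization to a probability measure.

\begin{lemma}[Concentration]\label{lem:conc}
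Let $(r,\theta)$ be admissible. Under $\bar Q_{r,\theta}$, the ordered eigenvalues $y$ of $Y$ have a density whose negative logarithm has Hessian at least $m/4$. Moreover,
\[
 \bar Q_{r,\theta}(\|Y\|\ge u)\le e^{-mu^2/8}\qquad(u\ge B).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:heat}, the density on the chamber $y_1<\dots<y_m$ is proportional to
\[
 \prod_{i<j}\Big[(y_j-y_i)\sinh\frac{a(y_j-y_i)}2\Big]^{1/2}\exp\Big(-\frac m4|y|^2-\frac{(m+1)a}4\sum_iy_i+mA_0+V_{r,\theta}\Big).
\]
The product is log-concave. The function $mA_0+V_{r,\theta}$ has partial derivatives and Hessian of size $O(1+m|\vartheta|)=o(m)$. This proves the first claim.

Relative to the GOE density $\prod_{i<j}(y_j-y_i)e^{-m|y|^2/4}$, our density has the form $e^{F}$. Since $|\kappa'|\le\frac12$, we have $|\partial_iF|\le C_0m$ for large $m$, where $C_0$ depends only on $\tau_+$. Tilting the GOE density by $e^{C_0m\sum y_i}$ shifts each eigenvalue by $2C_0$. The tilted density is log-supermodular, and $F-C_0m\sum y_i$ is decreasing. By the FKG inequality \cite{KR}, $y_m$ is stochastically smaller than the top GOE eigenvalue plus $2C_0$. The same holds for $-y_1$. The top GOE eigenvalue exceeds $2+u$ with probability at most $e^{-mu^2/4}$ \cite{DS}, which gives the tail bound.
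\end{proof}

By the Bakry--\'Emery criterion \cite{BGL}, it follows that
\begin{equation}\label{eq:poincare}
 \Var F\le\frac4m\,\E|\nabla_yF|^2,\qquad \E e^{F-\E F}\le e^{2\,\mathrm{Lip}(F)^2/m}.
\end{equation}

\begin{lemma}[Approximate Evolution]\label{lem:evolution}
For admissible $(r,\theta)$, the density $Q=Q_{r,\theta}$ has mass $1+O(\eta)$, and
\[
 \|\partial_{\theta_k}Q-D_k^*Q\|_{L^1}\le C\eta\,r^{-(k+1)/2},\qquad
 \|\partial_rQ-D_1^*Q\|_{L^1}\le C\eta\,|\vartheta|/r .
\]
\end{lemma}

\begin{proof}
Consider the residuals
\[
 a^{k+1}m^{-2}\,\frac{\partial_{\theta_k}Q-D_k^*Q}Q,\qquad
 rm^{-2}\,\frac{\partial_rQ-D_1^*Q}Q=m^{-2}r\partial_rV_{r,\theta}+\mathcal H_1(\log p_r)-\mathcal H_1(\log Q).
\]
Both are polynomials in $\vartheta$ with regular coefficients. For the second we use
\[
 2r\partial_r=a\partial_a-Y\cdot\nabla_Y-\sum_k(k+1)\vartheta_k\partial_{\vartheta_k}.
\]
The second polynomial has no constant term.

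On $\{\|Y\|<B\}$ the cutoff is inactive. There \eqref{eq:formal} shows that the residuals are $O(|\vartheta|^J)$ and $O(|\vartheta|^{J+1})$. Elsewhere they are bounded by $Ce^{C\|Y\|}$ and $C|\vartheta|e^{C\|Y\|}$. By Lemma \ref{lem:conc}, that region contributes $O(e^{-m})$ and $O(|\vartheta|e^{-m})$ to their $L^1(\bar Q)$ norms. This proves both estimates with an extra factor $\|Q\|_{L^1}$ on the right.

Finally $\int D_k^*Q=0$, because $D_k1=0$ and $Q$ has Gaussian decay together with its derivatives. Hence $|\partial_{\vartheta_k}\log\|Q\|_{L^1}|\le C\eta$, and we integrate from $\vartheta=0$.
\end{proof}

We next identify a single layer. Put $\theta(c)=(0,-c^2/2,c^3/3,\dots,(-1)^{J+1}c^J/J)$.

\begin{lemma}[One Layer]\label{lem:layer}
If $n$ is an integer and $c=m/n\le m^{-\epsilon}$, then $\|\mu_n-Q_{c,\theta(c)}\|_{L^1}\le C\eta$.
\end{lemma}

\begin{proof}
Here $a=\sqrt c$, $\vartheta_1=0$, and $\vartheta_k=(-1)^{k+1}a^{k-1}/k$ for $k\ge2$. We first match Taylor coefficients in $a$ at fixed $m$, and then bound the remainder uniformly in $m$.

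Fix $m$ and let $a\to0$, with $n=m/a^2$ real. Let $f_a$ and $\tilde f_a$ be the Lebesgue densities, in the variable $Y$, of $\mu_n$ and of $\sum_{j\le J}(\theta(c)\cdot D^*)^jp_c/j!$. The first is proportional to
\begin{equation}\label{eq:wishart}
 \cJ(aY)\exp\Big(-\frac{m^2}2\tr\frac{e^{aY}-I-aY}{a^2}\Big).
\end{equation}
Both densities are smooth in $a$ up to $a=0$. For small $a$, any fixed number of their $a$-derivatives are dominated by an integrable function of $Y$.

Take $s=\ii\xi/a$ with $\xi\in\R^m$. Then $|e_s|=1$, and $e_s(e^{aY})\to\exp(\ii\sum_i\xi_iY_{ii})$. Also $p_c(e_s)=e^{c\widehat D_1(s)}$ and $\theta_k(c)\widehat D_k(s)=O(a^{k-1})$ for $k\ge2$. So \eqref{eq:stirling} gives
\[
 \int(f_a-\tilde f_a)\,e_s\,dY=O(a^J).
\]
Suppose that $f_a-\tilde f_a$ had a first nonzero Taylor coefficient of order less than $J$. Its Fourier transform would vanish on diagonal matrices, and hence everywhere by orthogonal invariance. This is a contradiction. Therefore
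\[
 F(a,Y):=\log\mu_n-\log p_c-V^0_{c,\theta(c)}
\]
is $O(a^J)$ for each fixed $m$ and $Y$.

By \eqref{eq:wishart} and Lemma \ref{lem:heat}, $m^{-2}(F(a,Y)-F(a,0))$ is given by a regular scalar. Its $a$-derivatives of order less than $J$ vanish at $a=0$. Taylor's theorem now gives, uniformly in $m$,
\[
 |F(a,Y)-F(a,0)|\le Cm^2a^J\le C\eta\qquad(\|Y\|\le B).
\]
Both measures have mass $1+O(\eta)$, and both give mass $O(e^{-m})$ to $\{\|Y\|>B\}$. For $\mu_n$ the latter is the standard bound on extreme singular values of a Gaussian matrix \cite{DS}. The claim follows.
\end{proof}

\begin{proposition}[Approximation of an Architecture]\label{prop:approx}
Let $\bn$ satisfy \eqref{eq:standing}, and let $\tau\in[\tau_-,\tau_+]$ satisfy $|\tau-\tau_\bn|\le m^{-\epsilon/2}$. Let $\theta_1,\dots,\theta_J$ be the coefficients of $w,\dots,w^J$ in $\Lambda_\bn(w)-\tau w$. Then $|\theta|\le Cm^{-\epsilon/2}$ and
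\[
 \|\mu_\bn-Q_{\tau,\theta}\|_{L^1}\le C(d+1)\eta=o(1).
\]
\end{proposition}

\begin{proof}
Put $c_\ell=m/n_\ell\le m^{-\epsilon}$. The bound on $\theta$ follows from $\sum_\ell c_\ell\le\tau_+$. By commutativity we may assume $c_1\ge c_2\ge\cdots$. Let $r_\ell=\sum_{i\le\ell}c_i$ and $\theta^\ell=\sum_{i\le\ell}\theta(c_i)$. For $\ell\ge2$ and $0<u\le c_\ell$, consider
\[
 \nu_u=Q_{r_\ell-u,\ \theta^\ell-\theta(u)}*Q_{u,\theta(u)} .
\]
The first factor has time $r=r_\ell-u\ge c_1$, with $\vartheta_1=0$ and $|\vartheta_k|\le2(c_1/\sqrt r)^{k-1}$ for $k\ge2$. The second has $|\vartheta|\le C\sqrt u$. Both are therefore admissible.

Differentiate in $u$ and apply Lemma \ref{lem:evolution}. The operator $D_1^*+\theta'(u)\cdot D^*$ appears on the two factors with opposite signs, so these terms cancel. What remains satisfies
\[
 \|\partial_u\nu_u\|_{L^1}\le C\eta\,(c_1^{-1}+u^{-1/2}).
\]
As $u\downarrow0$ with $m$ fixed, the second factor converges weakly to $\delta_I$. Integrating in $u$ against test functions gives
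\[
 \|Q_{r_{\ell-1},\theta^{\ell-1}}*Q_{c_\ell,\theta(c_\ell)}-Q_{r_\ell,\theta^\ell}\|_{L^1}\le C\eta .
\]
Lemma \ref{lem:layer} lets us replace $Q_{c_\ell,\theta(c_\ell)}$ by $\mu_{n_\ell}$. Convolution with a probability measure contracts $L^1$, so $\mu_{n_1}*\dots*\mu_{n_d}$ is within $Cd\eta$ of $Q_{r_d,\theta^d}$.

Next use the path $Q_{r,\theta^d}*p_{\tau_\bn-r}$ for $r_d\le r\le\tau_\bn$. Its length is at most $C\eta\int_{c_1}^\infty c_1r^{-3/2}\,dr\le C\eta$. So $\mu_\bn$ is within $C(d+1)\eta$ of $Q_{\tau_\bn,\theta^d}$. When $d=0$ these two are equal, with $\theta^0=0$. Finally, move $r$ from $\tau_\bn$ to $\tau$ while keeping $r+\theta_1$ fixed. The two $D_1^*$ terms cancel, and the cost is again $O(\eta)$.
\end{proof}

\section{Likelihood Ratios and the Fisher Metric}\label{sec:lan}

From now on $r=\tau\in[\tau_-,\tau_+]$, and regularity refers only to this range of $a$. Let $\rho$ be the empirical spectral law of $X$, and put
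\[
 G(x)=\int\frac{\rho(dy)}{e^{x-y}-1},\qquad g(x)=\int\frac{\rho(dy)}{x-y}.
\]
Thus $G(x)$ is the $T$-transform of $\Phi$ at $e^x$. For $\delta$ in a bounded subset of $\R^J$, let
\[
 \psi_\delta(w)=\sum_k\delta_kw^k,\qquad \Psi(w)=\int_0^w\psi_\delta,\qquad f(w)=\int_0^w\Psi .
\]

\subsection{The Leading Symbol}

\begin{lemma}[Contour Formula]\label{lem:symbol}
Let $A(\rho)=\int F_0\,d\rho^{\otimes q}$, where $F_0$ is real analytic and each of its derivatives grows at most exponentially. Put $b(x)=2\partial_x\frac{\delta A}{\delta\rho}(x)$. If $U=m^2A(\rho)+m\Reg+\const$, then
\[
 e^{-U}(\delta\cdot D^*)e^U=-\frac{m^2}2\oint f(-1-b-G)\,\frac{dx}{2\pi\ii}+\const+m\Reg .
\]
The contour closely surrounds the spectrum of $X$, and the last constant does not depend on $U$.
\end{lemma}

\begin{proof}
For a smooth function $F$ of one variable,
\[
 \cE F(X)=\int\frac{F(X)-F(y)}{1-e^{y-X}}\,\rho(dy)+\frac1mF'(X).
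\]
For $F(x)=e^{kx}$ this is the identity $2\partial\Phi^k=\sum_{i+j=k-1}(\Tr\Phi^i)\Phi^j+k\Phi^{k-1}$, and the general case follows by approximation. Also $\cE U=b(X)+m^{-1}\Reg$. If $F$ depends on $\rho$ through integrals, as in Lemma \ref{lem:closure}(a), then differentiating those integrals contributes $m^{-2}\Reg$ by Lemma \ref{lem:closure}(c). So on such functions, up to $m^{-1}\Reg$, the operator \eqref{eq:conj} acts as
\[
 \mathcal TF(x)=b(x)F(x)+\int\frac{F(x)-F(y)}{1-e^{y-x}}\,\rho(dy).
\]
It follows that
\[
 e^{-U}M_{k_1}\cdots M_{k_j}e^U=\prod_{i=1}^j\int\mathcal T^{k_i}1\,d\rho+m^{-1}\Reg .
\]

Consider the formal series $F=\sum_{k\ge0}\zeta^{-k-1}\mathcal T^k1$ and $H(x)=\int F(y)(1-e^{y-x})^{-1}\rho(dy)$. The equation $(\zeta-\mathcal T)F=1$ reads
\[
 \Big(1-\frac{1+b+G}\zeta\Big)\,\zeta F=1-H .
\]
Take formal logarithms and integrate over the contour. The coefficients of $\log(\zeta F)$ are holomorphic inside it. Those of $\log(1-H)$ are rational in $z=e^x$, with poles only at the eigenvalues of $\Phi$. Furthermore $H=0$ at $z=0$, and $H=\int F\,d\rho$ at $z=\infty$. Since $dx=dz/z$, we obtain
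\[
 \log\Big(1-\int F\,d\rho\Big)=\oint\log\Big(1-\frac{1+b+G}\zeta\Big)\frac{dx}{2\pi\ii}.
\]
Compare this with \eqref{eq:PPlog}. For any polynomial $h$, the operator with eigenvalue $\frac1m\sum_ih'(w_i)$ multiplies $e^U$ by $\oint h(b+G)\frac{dx}{2\pi\ii}+m^{-1}\Reg$. By \eqref{eq:Dlead} and the rule for adjoints, the lemma is the case $h(w)=-\frac12f(-1-w)$.
\end{proof}

We apply the lemma to the first two coefficients in
\[
 V^0_{\tau,\lambda\delta}=\lambda U_1+\tfrac12\lambda^2U_2+\cdots .
\]
For $U=\log p_\tau$, Lemma \ref{lem:heat} gives
\[
 b(x)=-\frac x\tau-\frac12-\int\kappa'(x-y)\,\rho(dy).
\]
Since $\kappa'(x)=\frac1{e^x-1}+\frac12-\frac1x$, the $T$-transform cancels:
\begin{equation}\label{eq:cancel}
 -1-b(x)-G(x)=\frac x\tau-g(x)=:\omega_X(x).
\end{equation}
Hence $U_1=-\frac{m^2}2\oint f(\omega_X)\frac{dx}{2\pi\ii}+\const+m\Reg$. The contour can now be taken to be a large circle, and the integral is a polynomial in the moments of $\rho$.

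Let $P_X$ be the polynomial part of $\Psi(\omega_X(x))$ at infinity. The first variation in $\rho$ of $-\frac12\oint f(\omega_X)\frac{dx}{2\pi\ii}$, evaluated at $y$, is
\[
 \frac12\oint\frac{\Psi(\omega_X(x))}{x-y}\frac{dx}{2\pi\ii}=\frac12P_X(y).
\]
So Lemma \ref{lem:symbol} also applies to $U=\log p_\tau+\lambda U_1$, with $\omega_X$ replaced by $\omega_X-\lambda P_X'$. The resulting expression is a polynomial of bounded degree in $\lambda$, and by \eqref{eq:formal} its linear coefficient is $U_2$. On $\{\|Y\|<B\}$ we conclude that
\begin{equation}\label{eq:U12}
 \frac1m\,\partial_{x_i}U_1=\frac12P_X'(x_i)+O(1/m),\qquad
 \frac{U_2}{m^2}=\frac12\oint\Psi(\omega_X)P_X'\,\frac{dx}{2\pi\ii}+O(1/m).
\end{equation}

\begin{lemma}[Evaluation of the Quadratic Form]\label{lem:form}
On a large circle, $\displaystyle-\frac12\oint\Psi(\omega_\tau(x))\,P_{\psi_\delta}'(x)\,\frac{dx}{2\pi\ii}=\cI_\tau(\psi_\delta)$.
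\end{lemma}

\begin{proof}
By Cauchy's formula the left side equals
\[
 -\frac1{2(2\pi\ii)^2}\oint\!\!\oint_{|\tilde x|>|x|}\frac{\Psi(\omega_\tau(x))\,\Psi(\omega_\tau(\tilde x))}{(x-\tilde x)^2}\,dx\,d\tilde x .
\]
Substitute $x=\chi(w):=\tau w+\int_{-1}^0\frac{dv}{w-v}$, which is \eqref{eq:omega}, and $\tilde x=\chi(\tilde w)$. The kernel becomes $\partial_w\partial_{\tilde w}\log(\chi(w)-\chi(\tilde w))$, and
\[
 \chi(w)-\chi(\tilde w)=\tau(w-\tilde w)\Big(1-\frac1\tau\int_{-1}^0\frac{dv}{(w-v)(\tilde w-v)}\Big).
\]
The factor $w-\tilde w$ contributes nothing, because $\Psi(w)(w-\tilde w)^{-2}$ is holomorphic inside the inner contour. For the last factor, integrate by parts in both variables and expand the logarithm. This gives
\[
 \sum_{j\ge1}\frac1{2j\tau^j}\int_{[-1,0]^j}\Big(\oint\frac{\psi_\delta(w)}{\prod_{i}(w-v_i)}\frac{dw}{2\pi\ii}\Big)^2dv .
\]
The inner integral is the divided difference $\psi_\delta[v_1,\dots,v_j]$.
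\end{proof}

\subsection{Local Asymptotic Normality}

\begin{proposition}[Gaussian Shift]\label{prop:lan}
Let $\tau\to\tau_*$, $\delta\to\delta_*$ and $|\theta|\le Cm^{-\epsilon/2}$. Put $\cI_*=\cI_{\tau_*}(\psi_{\delta_*})$ and $Z=m^{-1}\delta\cdot\nabla_\theta V_{\tau,\theta}$. Under $\bar Q_{\tau,\theta}$, for every fixed $\lambda\in\R$,
\[
 \log\frac{Q_{\tau,\theta+\lambda\delta/m}}{Q_{\tau,\theta}}=\lambda Z-\frac{\lambda^2}2\cI_*+o_{\mathbb P}(1),\qquad
 \E e^{\lambda Z}\to e^{\lambda^2\cI_*/2},
\]
where the error term is uniformly bounded. Moreover $\Var\big(Z-\frac12\Tr P_{\psi_\delta}(X)\big)\to0$.
\end{proposition}

\begin{proof}
Under $p_\tau$, the measure $\rho$ converges to the free convolution of the semicircle law of variance $\tau_*$ with the uniform law on $[-\tau_*,0]$ \cite{source,Auer}. By \eqref{eq:poincare}, a fixed deviation of $\int F\,d\rho$, for bounded Lipschitz $F$, has probability at most $e^{-cm^2}$. Since $|V_{\tau,\theta}|=o(m^2)$ uniformly, the same limit holds under $\bar Q_{\tau,\theta}$. By Lemma \ref{lem:conc}, all moments of $\rho$ converge in probability as well.

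The subordination equation for free convolution with a semicircle law gives, for the limiting Cauchy transform,
\[
 \tau_*g(x)=\log\Big(1+\frac{\tau_*}{x-\tau_*g(x)}\Big).
\]
This says that $x/\tau_*-g(x)$ solves \eqref{eq:omega}. So each Laurent coefficient of $\omega_X$ converges in probability to that of $\omega_{\tau_*}$.

The function $m^{-2}V_{\tau,\theta}$ is a polynomial in $\theta$ with bounded regular coefficients. The logarithm in the statement is therefore $\lambda Z+\frac{\lambda^2}2Z_2+O(1/m)$, where $Z_2$ is bounded and equals $m^{-2}U_2+O(|\theta|)$ on $\{\|Y\|<B\}$. By \eqref{eq:U12} and Lemma \ref{lem:form}, $Z_2\to-\cI_*$ in probability. This proves the expansion.

The partial derivatives of $Z$ in the eigenvalues are bounded, and $\E Z=O(\eta)$ by Lemma \ref{lem:evolution}. So \eqref{eq:poincare} bounds all exponential moments of $Z$. By Lemma \ref{lem:evolution} again, the ratio $Q_{\tau,\theta+\lambda\delta/m}/Q_{\tau,\theta}$ has expectation $1+O(\eta)$. Together with the expansion, this forces $\E e^{\lambda Z}\to e^{\lambda^2\cI_*/2}$.

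Finally, on $\{\|Y\|<B\}$, \eqref{eq:U12} gives $\partial_{x_i}Z=\frac12P_X'(x_i)+O(|\theta|+1/m)$. The coefficients of $P_X-P_{\psi_\delta}$ are bounded on this event and tend to zero in probability. Using the tail bound on the complement, we get
\[
 \frac1m\sum_i\E\big(\partial_{x_i}Z-\tfrac12P_{\psi_\delta}'(x_i)\big)^2\to0 .
\]
The Poincar\'e inequality in \eqref{eq:poincare} gives the last claim.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorems \ref{thm:tv} and \ref{thm:llr}]
It suffices to consider an arbitrary sequence of pairs and to pass to subsequences. We may assume $\tau\to\tau_*$.

Suppose first that $|\tau_{\bn'}-\tau|>m^{-\epsilon/2}$. On $[-1,0]$ we have $\psi(w)=(\tau_{\bn'}-\tau)w+O(m^{-\epsilon})$, so the term $j=1$ of \eqref{eq:fisher} shows that $\sigma\to\infty$. The statistic $\log\det\Phi$ is additive under convolution. By \eqref{eq:bartlett} and $p_r(e_s)=e^{r\widehat D_1(s)}$, it has mean $-\frac{m+1}2\tau_\bn+O(m^{1-\epsilon})$ and variance $O(1)$ under $\mu_\bn$, and likewise for $\bn'$. Chebyshev's inequality gives $\TV\to1$.

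Now suppose that $|\tau_{\bn'}-\tau|\le m^{-\epsilon/2}$. Proposition \ref{prop:approx} replaces $\mu_\bn$ and $\mu_{\bn'}$, up to $o(1)$ in total variation, by $\bar Q_{\tau,\theta}$ and $\bar Q_{\tau,\theta+\delta/m}$, where $\psi_\delta=m\psi_J$. For $k>J$, the coefficient of $w^k$ in $m\psi$ is at most $2\tau_+m^{1-\epsilon(k-1)}$ in absolute value. Also $\cI_\tau(w^k)\le C^k$, because the divided differences of $w^k$ at $j$ points of $[-1,0]$ are bounded by $\binom k{j-1}$. The triangle inequality gives
\begin{equation}\label{eq:sigma}
 \sigma=\cI_\tau(\psi_\delta)^{1/2}+o(1),\qquad C^{-1}|\delta|^2\le\cI_\tau(\psi_\delta)\le C|\delta|^2 ,
\end{equation}
where the lower bound comes from the term $j=1$.

If $\sigma\to\sigma_*<\infty$, we may assume that $\delta$ converges. By Proposition \ref{prop:lan} with $\lambda=1$, the log-likelihood ratio $\mathsf L$ of the two approximating laws converges to $\mathcal N(-\sigma_*^2/2,\sigma_*^2)$, with bounded exponential moments. Hence
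\[
 \TV(\mu_\bn,\mu_{\bn'})=\tfrac12\E|e^{\mathsf L}-1|+o(1)\to\erf\big(\sigma_*/(2\sqrt2)\big).
\]
Moreover $\mathsf L=\frac12\Tr P_{\psi_\delta}(X)+\const+o_{\mathbb P}(1)$. The approximating laws are mutually contiguous, and the density ratio of each true law to its approximation tends to one in probability. This gives Theorem \ref{thm:llr}.

If $\sigma\to\infty$, then $|\delta|\to\infty$. Put $e=\delta/|\delta|$ and $N=\frac12\Tr P_{\psi_e}(X)$. For $0\le v\le|\delta|$, let $\E_v$ refer to $\bar Q_{\tau,\theta+ve/m}$. Proposition \ref{prop:lan}, in the direction $e$, applies along any sequence of points of these segments. So, uniformly in $v$,
\[
 \Var_vN=\cI_\tau(\psi_e)+o(1),\qquad \frac d{dv}\E_vN=\Cov_v(N,Z)=\cI_\tau(\psi_e)+o(1).
\]
The means of $N$ at the two endpoints differ by at least $|\delta|/C$, and its variances are bounded. Therefore $\TV\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hierarchy}]
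The distance tends to zero if and only if $\sigma\to0$. By \eqref{eq:sigma}, this holds if and only if the first $J$ Taylor coefficients of $m\psi$ tend to zero. The later coefficients always do, which proves (a).

In (b), the number of blocks is $\tau n/(m\sum_i\alpha_i^{-1})$. Therefore
\[
 \psi=\pm\frac{\tau\Delta}{k\sum_i\alpha_i^{-1}}\Big(\frac mn\Big)^{k-1}\big(w^k+O(m/n)\big),
\]
with the error measured in the norm $\cI_\tau^{1/2}$. To realize a given $k$, use Prouhet's construction. Split $\{1,\dots,2^k\}$ according to the signs of the coefficients of $z\prod_{j=0}^{k-1}(1-z^{2^j})$. This polynomial vanishes to order exactly $k$ at $z=1$, so the power sums of the two parts first differ in degree $k$. Take the reciprocal widths proportional to these parts.

In (c), $\psi=\pm\frac{\tau m}{2n}(w^2+O(m/n))$. The nonzero divided differences of $w^2$ are $v_1^2$, $v_1+v_2$ and $1$. Hence
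\[
 \cI_\tau(w^2)=\frac1{10\tau}+\frac7{24\tau^2}+\frac1{6\tau^3},
\]
which gives the stated formula.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under \eqref{eq:standing}, one sample of the covariance resolves the $S$-transform of the architecture at scale $1/m$ and no finer. The explicit answer comes from the cancellation \eqref{eq:cancel}, which replaces the $T$-transform of $\Phi$ by the Cauchy transform of $\log\Phi$. This is why a multiplicative model has optimal tests that are polynomial in the log eigenvalues.

Our argument does not cover widths proportional to $m$. There the expansion parameter does not tend to zero, so no finite truncation suffices, and the limiting spectrum is no longer free log-normal. We expect a similar theorem with a metric that depends on the whole $S$-transform of the base point. We have also not treated non-Gaussian weights, for which the layers are no longer commuting convolution operators.

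\appendix

\section{Calculus of Regular Maps}\label{app:closure}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
(a) The first assertion follows from Leibniz's rule, H\"older's inequality and $|\tr H|\le\|H\|_p$. By Duhamel's formula,
\begin{equation}\label{eq:duhamel}
 \|\nabla^ke^{\ii\xi Y}[H_1,\dots,H_k]\|_p\le|\xi|^k\prod_i\|H_i\|_{p_i}.
\end{equation}
Near a given $Y_0$, multiply $F$ by a smooth cutoff that equals one when all $|y_i|\le\|Y_0\|+1$ and vanishes when some $|y_i|\ge\|Y_0\|+2$. Fourier inversion writes the matrix function as
\[
 \int\widehat F(a,\xi)\,e^{\ii\xi_0Y}\prod_{i=1}^q\tr e^{\ii\xi_iY}\,d\xi .
\]
Each polynomial moment of $|\partial_a^j\widehat F|$ is at most $Ce^{C\|Y_0\|}$, so \eqref{eq:regular} follows from \eqref{eq:duhamel}.

(b) The same representation shows that $\phi(Y)$ is regular and bounded. Now apply the chain rule, using $\|\phi(Y)\|\le\sup|\phi|$.

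(c) The derivative of the logarithm at $\Phi=e^{aY}$ is the self-adjoint map
\[
 TH=\int_0^1(1-v+v\Phi)^{-1}H\,(1-v+v\Phi)^{-1}\,dv .
\]
The two outer factors are regular, uniformly in $v$, by (a). Let $\Xi$ be a GOE matrix with $\E\,\Xi_{ij}\Xi_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/m$. Then $\frac2m\partial M=\E[\Xi\,\nabla_\Phi M[\Xi]]$, and hence
\[
 a\cE M=\Phi\,\E\big[\Xi\;\nabla_YM[T\Xi]\big].
\]
Differentiate this identity, assign the exponent $\infty$ to both copies of $\Xi$, and use $\E\|\Xi\|^2\le C$. This shows that $a\cE M$ is regular.

For a scalar $A$, define the symmetric matrix $A^\sharp$ by $\tr(A^\sharp H)=\nabla_YA[H]$. It is regular by the duality of Schatten norms, and $m^2a\cE A=2\Phi\,TA^\sharp$.
\end{proof}

\section{Calculation on the Heat Kernel}\label{app:heat}

\begin{proof}[Proof of Lemma \ref{lem:heat}]
\emph{Step 1: a bridge representation.} By \cite[Section 3.1]{source}, the log eigenvalues of \eqref{eq:sde} have generator
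\[
 \sum_i\partial_i^2+\sum_i\Big(\sum_{j\ne i}\frac1{e^{x_i-x_j}-1}-1\Big)\partial_i=L_0+2\nabla\log h\cdot\nabla .
\]
Here $L_0=\sum_i\partial_i^2+\sum_{i\ne j}(x_i-x_j)^{-1}\partial_i$ generates the eigenvalues of $S_t$, and
\[
 h=\cJ^{1/2}e^{-\frac{m+1}4\Tr X}.
\]
The function $\log h$ is smooth on $\Sym(m)$ and has bounded gradient. By Girsanov's theorem and orthogonal invariance, the law of $\log\Phi_t$ is that of $S_t$ under the weight
\[
 h(S_t)\exp\Big(-\int_0^t\frac{L_0h}h(S_u)\,du\Big).
\]

To compute $L_0h/h$, let $\gamma(x)$ be either $x$ or $2\sinh(x/2)$. Put $c=\gamma'/\gamma$ and $\Pi=\prod_{i<j}|\gamma(x_i-x_j)|^{1/2}$. In both cases $c'+c^2$ is constant, and so is $c(x)c(y)+c(y)c(z)+c(z)c(x)$ on $x+y+z=0$. Therefore
\[
 \Pi^{-1}\sum_i\partial_i^2\Pi=\frac14\sum_{i\ne j}c'(x_i-x_j)+\const .
\]
Call the two products $\Pi_0$ and $\Pi_1$. Then $\cJ^{1/2}=\Pi_1/\Pi_0$, and $L_0F=\Pi_0^{-1}\sum_i\big(\partial_i^2(\Pi_0F)-F\partial_i^2\Pi_0\big)$. Since $\cJ$ is invariant under a common shift of the $x_i$, the exponential factor in $h$ only adds a constant. We obtain
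\[
 \frac{L_0h}h=\frac14\sum_{i,j}\kappa''(x_i-x_j)+\const .
\]

Take $t=r/m$ and condition on $S_t=aY$. Then $S_{ut}/a=Y_u:=uY+\beta_u$, where $\sqrt m\,\beta$ is a bridge of $S$ on $[0,1]$. Dividing the Lebesgue density by $\cJ$ gives the formula in the lemma, with
\[
 mA_0=\log\E e^{\mathcal V},\qquad
 \mathcal V=-\frac{ma^2}4\int_0^1\!\!\int_\R\widehat{\kappa''}(\xi)\,\big|\tr e^{\ii\xi aY_u}\big|^2\,d\xi\,du .
\]
Here $\kappa''(x)=\int\widehat{\kappa''}(\xi)e^{\ii\xi x}d\xi$. The function $\kappa''(x)=x^{-2}-\frac14\sinh^{-2}(x/2)$ is smooth and integrable together with all its derivatives, so $\widehat{\kappa''}$ decays rapidly.

\emph{Step 2: regularity.} By \eqref{eq:duhamel}, $\mathcal V/m$ satisfies the bounds \eqref{eq:regular} jointly in $Y$ and $\beta$, where a perturbation $\dot\beta$ of the bridge is measured by $\sup_u\|\dot\beta_u\|_p$. The growth factor is a polynomial in $\sup_u\|Y_u\|$, and it is absent when no $a$-derivative is taken. All moments of $\sup_u\|\beta_u\|$ are bounded uniformly in $m$.

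A perturbation of unit Cameron--Martin norm has $\sup_u\|\dot\beta_u\|_2\le C/m$. So $\mathcal V$ is $C$-Lipschitz in that norm. By Gaussian concentration, the density $e^{\mathcal V}/\E e^{\mathcal V}$ is bounded in $L^2$, uniformly in $m$, $a$ and $Y$.

The derivative $\partial_a^j\nabla_Y^k\log\E e^{\mathcal V}[H_1,\dots,H_k]$ is a sum over partitions of the $j+k$ differentiations. Each term is a joint cumulant, under the tilted law, of the derivatives $\mathcal V_b$ of $\mathcal V$ indexed by the blocks $b$. Write $N_b=\prod_{i\in b}\|H_i\|_{p_i}$. The following bounds hold up to a polynomial in $\|Y\|$, which is absent when $j=0$.

Every block satisfies $\|\mathcal V_b\|_{L^q}\le C_qmN_b$. If $\sum_{i\in b}1/p_i\le\frac12$, we may differentiate once more in $\beta$ with exponent $2$. The Gaussian $L^q$ Poincar\'e inequality then gives
\[
 \|\mathcal V_b-\E\mathcal V_b\|_{L^q}\le C_qN_b .
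\]
Both bounds pass to the tilted law by the Cauchy--Schwarz inequality.

Since $\sum_i1/p_i\le1$, at most one block of a partition has $\sum_{i\in b}1/p_i>\frac12$. Cumulants of order at least two are unchanged when constants are subtracted. By H\"older's inequality, every term is therefore at most $Cm\prod_i\|H_i\|_{p_i}$, up to the same polynomial factor. Together with $|\mathcal V|\le Cm$, this shows that $A_0$ is regular and bounded.
\end{proof}

\end{document}
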